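# Limits of Linear Loss Classification: Depth-Independent Barriers to Neural Collapse Under Weight Normalization Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear loss $\ell(u)=-u$ has been proposed as a fast route to neural collapse (NC). It yields complete collapse in the normalized unconstrained feature model, but only directional collapse in two-layer ReLU networks, a gap that has been attributed to shallowness. We show that, for balanced binary classification without batch normalization, depth and width do not close this gap.

For bias-free ReLU networks with normalized weights and almost every dataset, no local minimizer gives two training points the same positive margin. This also holds for the related family of unbounded-below losses. If the log-norms of $n$ independent inputs have smooth conditional densities, given their directions, with Fisher information $J$, then global minimizers of the linear loss have expected NC1 metric at least $(n-2)/(nJ+2)$. The bound is nearly sharp among input-homogeneous models.

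For normalized fully connected networks with free biases and almost every class-balanced weighting of the sample, a global minimizer of the linear loss separates the classes only if it agrees on the sample with the mean-difference linear classifier.

## 1. Introduction

Networks trained past zero error often map all training points of a class to nearly the same last-layer feature. This is the central property of *neural collapse* (NC) [12]. Most explanations use the unconstrained feature model (UFM) [10], which optimizes the features as free variables. For standard losses, several results support this abstraction. Hong and Ling [3] showed that wide three-layer bias-free ReLU networks can represent exactly collapsed features on non-parallel inputs, and that such features are optimal when feature norms are penalized. Súkeník et al. [14] proved approximate collapse at global optima of deep regularized ResNets with layer normalization.

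Song and Kim [13] recently proposed to accelerate NC with the linear loss, also called the unhinged loss [15], and with a family of related losses that are unbounded below. They obtained complete NC for the linear loss in a norm-constrained UFM; see also Zhou et al. [16]. For two-layer bias-free ReLU networks on orthogonally separable data, they obtained collapse of each class onto a line, as Min et al. [9] did for logistic loss. They ascribe the remaining variability to the shallow architecture and not to the loss. This suggests that a larger network should turn directional collapse into complete collapse.

In this paper, we show that this improvement fails for minimizers on generic data. Collapse requires a bias-free network to compensate for a longer input by responding less in its direction. The linear loss rewards the opposite response. This obstruction does not depend on depth or width, and it remains when the network can represent collapsed features exactly. Networks with biases face a different obstruction.

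The closest negative results have a different scope. Long and Servedio [7] constructed separable data on which linear predictors minimizing the unhinged loss are inaccurate, and Béthune et al. [1] gave examples of this kind for Lipschitz functions. The obstructions in [3] concern what two layers can represent. To our knowledge, ours are the first lower bounds on within-class variability under the linear loss that hold on generic data, uniformly over depth and width.

### 1.1. Our Contribution

- In Section 3, we show that rescaling the inputs of any dataset by suitable factors $1\pm\tau$ forces variability $\tau^2$ at the linear-loss optimum of a bias-free model. This assumes classes of equal even size, and the constant is optimal.
- In Section 4, we prove a volume inequality between input norms and optimal margins. For bias-free models and almost every dataset, it excludes complete NC at all local minimizers. We also exclude it at limits of small-step projected gradient descent on the linear loss whose activation patterns stabilize. For global minimizers, we prove a nearly sharp lower bound on the variability.
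- In Section 5, we allow biases. Either every global minimizer is the mean-difference classifier on the sample, or some global minimizer merges two points with opposite labels.
- In Section 6, we show that our range of losses is sharp within the power family, and that batch normalization can remove the obstruction.

## 2. Background of Neural Collapse

Consider inputs $x_1,\dots,x_n\in\mathbb R^d$ with fixed labels $y_i\in\{\pm1\}$ and $N=n/2\ge2$ points per class. We study

$$\mathcal L(\theta)=\sum_{i=1}^n\ell(q_i),\qquad q_i=y_if(x_i;\theta).$$

Our main example is the *normalized ReLU network*

$$h^0=x,\qquad h^l=\sigma(W_lh^{l-1}+b_l)\quad(1\le l\le L),\qquad f=\langle v,h^L\rangle, \tag{1}$$

where $v$ and every row of every $W_l$ have unit norm. The widths $m_1,\dots,m_L$ are arbitrary. The network is *bias-free* if all $b_l$ are fixed at zero.

Let $\mu_\pm$ be the class means of the last-layer features, $\Sigma_W$ their within-class covariance, and $\Sigma_B=\frac14(\mu_+-\mu_-)(\mu_+-\mu_-)^\top$. Complete NC requires $\Sigma_W=0$ (NC1) and alignment of $v$ with $\mu_+-\mu_-$ (NC3).

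Let $P$ be the orthogonal projection of $\mathbb R^n$ that subtracts from each coordinate its class average. We measure variability by

$$\nu=\frac{n\|Pq\|^2}{(\sum_iq_i)^2}=\frac{v^\top\Sigma_Wv}{v^\top\Sigma_Bv}, \tag{2}$$

with $\nu=\infty$ if $\sum_iq_i\le0$. The first expression is defined for any model. Under NC3, $\nu$ equals the NC1 metric $\operatorname{tr}(\Sigma_W\Sigma_B^\dagger)$ used in [13]. In particular, the two agree at every global minimizer of the linear loss over (1) with negative loss, since optimizing $v$ enforces NC3.

## 3. The Linear Loss and Input Norms

Sections 3 and 4 concern the following class of models.

**Assumption 1 (Homogeneous Model)** *The parameter set $\Theta$ is a compact subset of a Euclidean space, $f$ is continuous, and $f(rx;\theta)=rf(x;\theta)$ for all $r>0$.*

This covers bias-free fully connected, convolutional and residual ReLU networks. The weights may be normalized by neuron, by layer or globally. Batch normalization is not covered.

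Write $x_i=r_i\omega_i$ with $\|\omega_i\|=1$, and set $u_i(\theta)=y_if(\omega_i;\theta)$. Then $q_i=r_iu_i$.

**Input norms act as prices** Minimizing the linear loss means computing

$$V(r)=\max_{\theta\in\Theta}\sum_ir_iu_i(\theta). \tag{3}$$

The function $V$ is convex, and an optimal $u$ is a subgradient. Hence the optimal $u_i$ is nondecreasing in $r_i$. In economics, these facts are Hotelling's lemma and the law of supply [8]. Collapse would instead require $u_i\propto1/r_i$ within each class. Comparing just two datasets turns this conflict into a lower bound.

**Proposition 2 (Two Rescalings)** *Let Assumption 1 hold, let $N$ be even and $0<\tau<1$, and let $\xi\in\{\pm1\}^n$ sum to zero in each class. Given any dataset, consider its two rescalings $((1\pm\tau\xi_i)x_i)_i$, and choose one with the larger value $V$. If $V>0$, then for $\delta\ge0$, every $\theta$ with $\sum_iq_i\ge V/(1+\delta)$ on that dataset satisfies*

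$$\sqrt\nu\ge\tau-\frac{\delta}{2\tau}.$$

**Proof** Replacing $\xi$ by $-\xi$ if needed, assume the plus sign was chosen. The total margin of $\theta$ on the other dataset is at most $V$, so

$$\frac{(1+\tau^2)\sum_iq_i-2\tau\langle\xi,q\rangle}{1-\tau^2}=\sum_iq_i\frac{1-\tau\xi_i}{1+\tau\xi_i}\le(1+\delta)\sum_iq_i.$$

Thus $\langle\xi,q\rangle\ge(\tau-\frac{\delta}{2\tau})\sum_iq_i$. On the other hand, $\langle\xi,q\rangle=\langle\xi,Pq\rangle\le\sqrt\nu\sum_iq_i$. ■

**Two neurons attain the bound** Consider

$$f(x)=\sigma(\langle w_+,x\rangle)-\sigma(\langle w_-,x\rangle),\qquad\|w_\pm\|=1, \tag{4}$$

which is an instance of the normalized model in [13, Appendix D.4]. On the orthogonally separable data $x_i=y_ir_ie_1$, its minimizer is $w_\pm=\pm e_1$, and so $q_i=r_i$. Taking $r_i=1+\tau\xi_i$ gives $\nu=\tau^2$.

## 4. Lower Bounds on NC for Bias-Free Networks

We now pass from chosen datasets to typical ones, and allow more losses.

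**Assumption 3 (Slowly Decaying Gradient)** *The loss $\ell$ is continuously differentiable, and $-u\ell'(u)$ is strictly increasing on $(0,\infty)$.*

Define $\ell_\beta$ by $\ell_\beta(0)=0$ and $\ell_\beta'(u)=-(1+\max\{u,0\})^{-\beta}$. Assumption 3 holds for $0\le\beta\le1$. This includes the linear loss ($\beta=0$) and the whole family proposed in [13] ($0<\beta<1$).

### 4.1. Training Does Not Contract Volume

Besides minimizers, we consider the Gibbs distribution $\mathbb G(d\theta)\propto e^{-\mathcal L(\theta)/T}\pi(d\theta)$, the standard equilibrium model of noisy gradient training. Here $T>0$, and $\pi$ is any data-independent probability measure on $\Theta$.

Fix the directions $\omega_i$, a nonempty index set $I$, and the norms outside $I$. Let $s=(\log r_i)_{i\in I}$ vary. We say that $\theta$ *lands in* $B\subset\mathbb R^I$ if $q_i>0$ for all $i\in I$ and $(\log q_i)_{i\in I}\in B$. We write $|\cdot|$ for Lebesgue outer measure.

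**Theorem 4 (Volume Inequality)** *Under Assumptions 1 and 3, every Borel set $B\subset\mathbb R^I$ satisfies*

- *(Minimizers)* $\big|\{s:\text{some global minimizer lands in }B\}\big|\le|B|$;
- *(Gibbs distributions)* $\int\mathbb G_s(\theta\text{ lands in }B)\,ds\le|B|$.

Thus any upper bound on the density of the log-norms is inherited by the logarithms of the positive margins, however the network adapts to the sample. The proof is in Appendix A.

### 4.2. Absence of Complete Collapse

**Theorem 5 (No Complete Collapse on Almost Every Dataset)** *Each of the following holds for Lebesgue-almost every $(x_1,\dots,x_n)$.*

- *(Local minimizers) Under Assumptions 1 and 3, the positive margins of every local minimizer are pairwise distinct.*
- *(Gradient descent) Train the bias-free network (1) on the linear loss by gradient descent with step size $\eta$ and $\sigma'(0)=0$, renormalizing $v$ and every row after each step. For every sufficiently small $\eta>0$ and almost every initialization, if the iterates converge and the activation pattern changes only finitely often, then the positive margins of the limit are pairwise distinct.*

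At these parameters, $\Sigma_W=0$ is possible only if no training point has a positive margin. The proof is in Appendix B.

### 4.3. How Much Variability Must Remain

Approximate collapse is also limited. The first bound applies to all losses in Assumption 3.

**Corollary 6 (Near-Collapse Is Exponentially Unlikely)** *Let Assumptions 1 and 3 hold. Suppose that, given the directions, the log-norms are independent with densities at most $M$. Let $\theta$ be a global minimizer or a Gibbs sample. For $0<\varepsilon\le1/8$ and $0<a\le b$,*

$$\Pr\Big(\nu\le\varepsilon^2,\ \ \tfrac1n\textstyle\sum_iq_i\ge a,\ \ \max_iq_i\le b\Big)\le\Big(2+\frac{\log(b/a)}{\varepsilon}\Big)(32M\varepsilon)^{n/4}.$$

For the linear loss, we obtain the correct constant and need no condition on the range of the margins.

**Theorem 7 (Sharp Floor on Variability)** *Let Assumption 1 hold. Suppose that, given the directions, the variables $s_i=\log r_i$ are independent with positive $C^1$ densities $\rho_i$, and let*

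$$J=\frac1n\sum_i\mathbb E\big[(\rho_i'(s_i)/\rho_i(s_i))^2\big]<\infty.$$

*Then global minimizers of the linear loss satisfy*

$$\mathbb E\,\nu\ge\frac{n-2}{nJ+2}. \tag{5}$$

*For every $J>0$, there is such a distribution of orthogonally separable data on which the network (4) has $\mathbb E\,\nu=\frac{n-2}{nJ+1}$.*

The proof combines the convexity of (3) with the integration by parts behind the Cramér–Rao bound. Both results are proved in Appendix C.

**Comparison with Fisher's LDA** For independent inputs $x_i\sim\mathcal N(y_i\mu,\Sigma)$ with $\Sigma\succ0$, we have $J=\mu^\top\Sigma^{-1}\mu+2d$. Fisher's linear discriminant has population variance ratio $1/(\mu^\top\Sigma^{-1}\mu)$. Hence, when $n$ is large and $\mu^\top\Sigma^{-1}\mu\gg d$, no bias-free network minimizing the linear loss does appreciably better in expectation than one linear projection, even on its own training set.

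These results have two limitations. First, they use variation in the input norms, so they do not cover inputs normalized to a sphere. Second, the quantitative bounds are not claimed for arbitrary local minimizers.

## 5. NC on ReLU Networks with Biases

Biases break Assumption 1, so they might be expected to restore collapse. We study the weighted linear loss $-\sum_i\alpha_iy_if(x_i)$, where $\alpha_i>0$ and $\sum_i\alpha_iy_i=0$. The usual loss has $\alpha_i=1$. Let $\Delta=\sum_i\alpha_iy_ix_i$, which is proportional to the difference of the weighted input means.

**Theorem 8 (Mean Difference or Confusion)** *Consider the network (1) with free biases and any depth and widths. For every dataset and all such weights with $\Delta\ne0$, global minimizers exist and at least one of the following holds.*

1. *Every global minimizer satisfies $f(x_i)=\kappa\langle\Delta,x_i\rangle+b$ for all $i$, for some $\kappa>0$ and $b\in\mathbb R$.*
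2. *Some global minimizer gives identical last-layer features to two points with opposite labels.*

*Moreover, for every dataset and almost every such $\alpha$, in case 2 every global minimizer gives these two points the same output.*

For generic weights, therefore, a minimizer can separate the training set only when a threshold on $\langle\Delta,x\rangle$ already does. In case 1 with uniform weights, (2) shows that the NC1 metric of the last layer equals that of the raw inputs, so the hidden layers make no progress on it.

The theorem applies to unit-norm inputs as well. For uniform weights, case 2 gives one bad minimizer, and we do not exclude a tie with a better one. The proof is in Appendix D.

## 6. Discussion: What Restores Collapse

**Faster-decaying gradients** The loss $\ell_\beta$ is unbounded below exactly when $\beta\le1$. Contraction of the norm variability becomes possible as soon as $\beta>1$.

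**Proposition 9 (Sharpness in the Loss)** *Let $x_i=r_ie_i\in\mathbb R^n$, and multiply the output of (4) by $R$. As $R\to\infty$, the global minimizers of $\ell_\beta$, $\beta\ge0$, satisfy*

$$q_i/q_j\to(r_i/r_j)^{2/(1+\beta)}\qquad\text{whenever }y_i=y_j.$$

*For logistic loss, $q_i/q_j\to1$ whenever $y_i=y_j$, and $\Sigma_W\to0$.*

On the same data and architecture, the linear loss doubles differences of log-norms, while logistic loss removes them (see Appendix E). The logistic case is an instance of support vector proliferation [4]. For linear predictors, the dependence of the limit on the tail of the loss was studied in [5].

**Batch normalization** The experiments in [13] use batch normalization together with weight normalization, and this difference matters. Suppose that each neuron of the last hidden layer has pre-activations $z\in\mathbb R^n$ standardized to mean zero and variance one. Then

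$$\Big|\sum_iy_i\sigma(z_i)\Big|\le\sum_i\sigma(z_i)=\frac12\sum_i|z_i|\le\frac n2,$$

with equality throughout exactly when $z=\pm y$. If the network can realize $z=y$, every global minimizer of the linear loss with $\|v\|=1$ therefore has $\Sigma_W=0$. Our lower bounds are thus consistent with those experiments.

## 7. Conclusion

We studied whether larger networks can turn the directional collapse induced by linear loss into complete collapse. For normalized bias-free networks on generic data, no local minimizer does so. Under smooth variation of the input norms, global minimizers retain an amount of variability that we determined almost exactly in the worst case. With biases and generic sample weights, global minimizers either reduce to the mean-difference classifier on the sample or fail to separate it. Overparameterization and weight normalization alone therefore do not justify the UFM for this loss.

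## References

[1] L. Béthune, T. Boissin, M. Serrurier, F. Mamalet, C. Friedrich, and A. González-Sanz. Pay attention to your loss: Understanding misconceptions about Lipschitz neural networks. In *NeurIPS*, 2022.

[2] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[3] W. Hong and S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.

[4] D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. In *AISTATS*, 2021.

[5] Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

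[7] P. M. Long and R. A. Servedio. The perils of being unhinged: On the accuracy of classifiers minimizing a noise-robust convex loss. *Neural Computation*, 34(6), 2022.

[8] A. Mas-Colell, M. D. Whinston, and J. R. Green. *Microeconomic Theory*, Section 5.C. Oxford University Press, 1995.

[9] H. Min, Z. Zhu, and R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. In *NeurIPS*, 2025.

[10] D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 20(2):11, 2022.

[11] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[12] V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117(40):24652–24663, 2020.

[13] W. Song and D. Kim. Linear loss classification: Efficient training through neural collapse.

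[14] P. Súkeník, C. H. Lampert, and M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. In *NeurIPS*, 2025.

[15] B. van Rooyen, A. K. Menon, and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. In *NeurIPS*, 2015.

[16] X. Zhou, X. Liu, H. Wang, D. Zhai, J. Jiang, and X. Ji. On the dynamics under the unhinged loss and beyond. *Journal of Machine Learning Research*, 24, 2023.

## Appendix A. Proof of Results in Section 4.1

Let $\Theta_+=\{\theta:u_i(\theta)>0\text{ for all }i\in I\}$, which we may assume is nonempty. On this set, put $t(\theta)=(\log u_i(\theta))_{i\in I}$. The log-margins are $s+t(\theta)$, and

$$-\mathcal L(\theta)=\Phi(s+t(\theta))+c(\theta),\qquad\Phi(z)=-\sum_{i\in I}\ell(e^{z_i}), \tag{6}$$

where $c$ collects the terms outside $I$. By Assumption 3, $\partial_i\Phi$ is a continuous, strictly increasing function of $z_i$ alone. In particular, $\Phi$ is strictly convex.

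### A.1. Global Minimizers

Let $G(s)$ be the supremum of (6) over $\Theta_+$. It is finite by compactness of $\Theta$, and it is convex. Hence it is differentiable almost everywhere.

Choose a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta_+$, and let $G_m$ be the maximum of (6) over its first $m$ terms. Then $G_m\uparrow G$ pointwise. Define $z_m(s)=s+t(\theta_j)$, where $j\le m$ is the least maximizing index. We have $\nabla\Phi(z_m(s))\in\partial G_m(s)$.

**Claim 1.** $|z_m^{-1}(B)|\le|B|$.

A finite maximum of strictly convex functions is strictly convex, so distinct points have disjoint subdifferentials under $G_m$. Hence $z_m$ is injective. It is also a translation on each of $m$ Borel pieces of $\mathbb R^I$. The parts of $z_m^{-1}(B)$ in these pieces are therefore translates of disjoint subsets of $B$, which proves the claim.

**Claim 2.** If $G$ is differentiable at $s$ and $\theta\in\Theta_+$ is a global minimizer at $s$, then $z_m(s)\to s+t(\theta)$.

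Since $\theta$ attains $G(s)$, we have $\nabla G(s)=\nabla\Phi(s+t(\theta))$. For any vector $e$ and any $\varepsilon>0$,

$$\langle\nabla\Phi(z_m(s)),e\rangle\le\frac{G_m(s+\varepsilon e)-G_m(s)}{\varepsilon}.$$

Let $m\to\infty$ and then $\varepsilon\to0$, for both $e$ and $-e$. This gives $\nabla\Phi(z_m(s))\to\nabla G(s)$. Strict monotonicity of each $\partial_i\Phi$ proves the claim.

Now let $B$ be open. By Claim 2, almost every $s$ at which a global minimizer lands in $B$ belongs to $z_m^{-1}(B)$ for all large $m$. Fatou's lemma and Claim 1 bound the measure of these $s$ by $|B|$. Outer regularity extends the bound to all Borel sets. ■

### A.2. Gibbs Distributions

Let $\Psi=\Phi/T$, and let $\tilde\pi$ be the restriction of $e^{c/T}\pi$ to $\Theta_+$. We may assume that $\tilde\pi\ne0$. Write $Z(s)=\int_\Theta e^{-\mathcal L/T}d\pi$. By Tonelli's theorem and the substitution $z=s+t(\theta)$,

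$$\int\mathbb G_s(\theta\text{ lands in }B)\,ds=\int_B\int\frac{e^{\Psi(z)}}{Z(z-t(\theta))}\,\tilde\pi(d\theta)\,dz. \tag{7}$$

Fix $z$, and put $g=\nabla\Psi(z)$ and $K=\int e^{\langle g,t(\theta')\rangle}\tilde\pi(d\theta')>0$. Convexity gives

$$Z(z-t(\theta))\ge\int e^{\Psi(z-t(\theta)+t(\theta'))}\tilde\pi(d\theta')\ge K e^{\Psi(z)-\langle g,t(\theta)\rangle}.$$

Thus $K$ is finite, and the inner integral in (7) is at most $K^{-1}\int e^{\langle g,t(\theta)\rangle}\tilde\pi(d\theta)=1$. ■

## Appendix B. Proof of Results in Section 4.2

### B.1. Local Minimizers

Every local minimizer is a global minimizer over some $\Theta'$, the intersection of $\Theta$ with a closed ball of rational center and radius. Each such $\Theta'$ satisfies Assumption 1.

Fix $\Theta'$, indices $i\ne j$, and an integer $k\ge1$. By compactness, the datasets for which some minimizer over $\Theta'$ has $q_i=q_j\ge1/k$ form a closed set. Apply Theorem 4 with $I=\{i,j\}$ and $B$ the diagonal of $\mathbb R^2$. It shows that this set is null once the directions and the other norms are fixed. By Fubini's theorem in polar coordinates, it is null in $\mathbb R^{nd}$. A countable union finishes the proof. ■

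### B.2. Gradient Descent

An activation pattern $A$ assigns a gate in $\{0,1\}$ to each pair of neuron and input. Replacing the ReLUs by these gates gives polynomials $q_i^A(\theta,x_i)$, linear in $x_i$. Put $F^A=\sum_iq_i^A$. When the current pattern is $A$, one training step is

$$g_A(\theta)=\operatorname{normalize}(\theta+\eta\nabla F^A(\theta))$$

on the product of spheres $\Theta$.

**Claim 3.** For almost every dataset $X$, every critical point of $F^A$ on $\Theta$ with $q_i^A=q_j^A>0$, $i\ne j$, has a Hessian with a positive eigenvalue.

Fix $A,i,j$. The datasets having such a critical point with negative semidefinite Hessian form a semialgebraic set. If this set is not null, it has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ off a set of lower dimension [2, Chapters 6–7]. We can therefore choose such a critical point $\theta(X)$ as a $C^1$ function on an open set of datasets.

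Within this open set, vary the data by $x_i\mapsto e^tx_i$ and $x_j\mapsto e^{-t}x_j$. Put $D=q_i^A-q_j^A$. At fixed $\theta$, we have $\partial_tF^A=D$ and $\partial_tD=q_i^A+q_j^A$. In a chart of $\Theta$, differentiate the identities $\nabla_\theta F^A=0$ and $D=0$ along the chosen critical points. With $H$ denoting the Hessian, we obtain

$$H\dot\theta+\nabla_\theta D=0,\qquad q_i^A+q_j^A+\langle\nabla_\theta D,\dot\theta\rangle=0.$$

Hence $\dot\theta^\top H\dot\theta=q_i^A+q_j^A>0$. This contradiction proves the claim.

Fix a dataset satisfying Claim 3 for all of the finitely many patterns. As $\eta\to0$, each $g_A$ tends to the identity in $C^1(\Theta)$. For small $\eta$, all the $g_A$ are therefore local diffeomorphisms.

At a fixed point of $g_A$, each unit block $w$ of $\theta$ satisfies $\nabla_wF^A=\lambda_ww$ with $1+\eta\lambda_w>0$. So the point is critical. Let $\Pi$ be the projection onto the tangent space, and let $\Lambda\succ0$ act as $1+\eta\lambda_w$ on block $w$. The Hessian on $\Theta$ is $H=\Pi\nabla^2F^A\Pi-\operatorname{diag}(\lambda_w)$. On the tangent space,

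$$Dg_A=\Lambda^{-1}(I+\eta\Pi\nabla^2F^A\Pi)=I+\eta\Lambda^{-1}H.$$

Since $\Lambda^{-1}H$ is similar to $\Lambda^{-1/2}H\Lambda^{-1/2}$, Claim 3 shows that $Dg_A$ has an eigenvalue greater than one whenever two positive margins coincide.

We now use the following result of Lee et al. [6]. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Call this set $S_A$ for the map $g_A$.

Suppose that a run has pattern $A$ from some step on, and converges to a point with two equal positive margins. By continuity, the limit is a fixed point of $g_A$ and has $q^A=q$. So some iterate lies in $S_A$. The initialization then lies in the preimage of $S_A$ under a finite composition of maps $g_{A'}$. There are countably many such preimages, and each is null. ■

## Appendix C. Proof of Results in Section 4.3

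### C.1. Proof of Corollary 6

We may assume $8M\varepsilon\le1$, since otherwise the bound exceeds one. On the event in question, let $m\in[a,b]$ be the larger of the two class-average margins. By (2), the corresponding class satisfies $\sum(q_i-m)^2\le2N\varepsilon^2m^2$. Hence at least $k=\lceil N/2\rceil$ of its points have $|q_i/m-1|\le2\varepsilon\le1/4$, which implies $|\log q_i-\log m|\le3\varepsilon$.

Cover $[\log a,\log b]$ by at most $1+\log(b/a)/(2\varepsilon)$ intervals of length $2\varepsilon$. The interval containing $\log m$ determines a cube of side $8\varepsilon$ that contains these $k$ log-margins. For a fixed index set and cube, condition on the directions and the other norms. Theorem 4 bounds the probability of landing in the cube by $(8M\varepsilon)^k\le(8M\varepsilon)^{N/2}$. There are at most $2\cdot2^N$ index sets, and a union bound gives the result. ■

### C.2. Proof of Theorem 7

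Condition on the directions, and let $\bar J$ be the average conditional Fisher information. It suffices to prove (5) with $\bar J$ in place of $J$, because Jensen's inequality then removes the conditioning.

The function $V$ in (3) is convex and Lipschitz on $\mathbb R^n$. Wherever it is differentiable, every minimizer has $q_i=r_i\partial_iV(r)$. We may assume $\mathbb E\nu<\infty$. Then $V>0$ almost everywhere on the positive orthant, and so $V\ge0$ on all of it. Put

$$p=q/V,\qquad Q=\mathbb E\|Pp\|^2=\mathbb E\nu/n,\qquad\gamma=1-2/n.$$

Note that $\sum_ip_i=1$ and that every diagonal entry of $P$ equals $\gamma$.

Let $V_\delta\ge V$ be the smooth convex function obtained from a symmetric mollifier. For $\varepsilon>0$, define $\tilde p_i=r_i\partial_iV_\delta(r)/(V_\delta(r)+\varepsilon)$, where $r_i=e^{s_i}$. Its Jacobian with respect to $s$ is

$$\operatorname{diag}(\tilde p)-\tilde p\tilde p^\top+\frac{\operatorname{diag}(r)\,\nabla^2V_\delta\,\operatorname{diag}(r)}{V_\delta+\varepsilon}.$$

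The last term is positive semidefinite. Hence $\operatorname{div}(P\tilde p)\ge\gamma\sum_i\tilde p_i-\|P\tilde p\|^2$. For every compactly supported $C^1$ function $\psi\ge0$, integration by parts gives

$$-\int\langle P\tilde p,\nabla\psi\rangle\,ds\ge\int\Big(\gamma\sum_i\tilde p_i-\|P\tilde p\|^2\Big)\psi\,ds. \tag{8}$$

As $\delta\to0$, $\tilde p$ converges almost everywhere, and boundedly on compact sets, to $\frac{V}{V+\varepsilon}p$. So (8) holds for this field too.

Let $\rho=\prod_i\rho_i$ and $S=\nabla\log\rho$. Take $\psi(s)=\chi(s/K)\rho(s)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near zero. Let $\varepsilon\to0$ and $K\to\infty$. Both $Pp$ and $S$ are square-integrable under $\rho$, so dominated convergence yields

$$-\mathbb E\langle Pp,PS\rangle\ge\gamma-Q.$$

The coordinates of $S$ are independent. They have mean zero because $\rho_i$ and $\rho_i'$ are integrable. Thus $\mathbb E\|PS\|^2=\gamma n\bar J$, and the Cauchy–Schwarz inequality gives

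$$\sqrt{Q\gamma n\bar J}\ge\gamma-Q.$$

If $Q\le\gamma$, squaring gives $Q\gamma n\bar J\ge\gamma^2-2\gamma Q$, that is, $Q\ge\gamma/(n\bar J+2)$. If $Q>\gamma$, this bound is immediate. Multiplying by $n$ proves (5).

**Sharpness** Take $x_i=y_ir_ie_1$ with independent $r_i\sim\operatorname{Gamma}(J,1)$. The score of $\log r_i$ is $J-r_i$, which has variance $J$. The minimizer of (4) has $q=r$, so $p$ is Dirichlet with all parameters equal to $J$. Its mean is $\mathbf 1/n$ and its covariance is $(I-\mathbf 1\mathbf 1^\top/n)/(n(nJ+1))$. Since $P\mathbf 1=0$ and $\operatorname{tr}P=n-2$, we get $\mathbb E\nu=(n-2)/(nJ+1)$. ■

**Gaussian inputs** If $x$ has density $\varphi$, the conditional density of $s=\log\|x\|$ given $\omega$ is proportional to $e^{ds}\varphi(e^s\omega)$. For $x=\pm\mu+\Sigma^{1/2}g$ with $g$ standard normal, its score is $d-\|g\|^2\mp\mu^\top\Sigma^{-1/2}g$. The second moment is $2d+\mu^\top\Sigma^{-1}\mu$, as stated.

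## Appendix D. Proof of Results in Section 5

Put $c_i=\alpha_iy_i$ and $\langle c,f\rangle=\sum_ic_if(x_i)$. We maximize this quantity, which is unchanged by adding constants to $f$.

At each layer, the attainable feature tuples on the sample form a compact set modulo common translations. Indeed, a translation of the previous layer can be absorbed into the biases. Once that layer is centered, and hence bounded by induction, biases outside a fixed interval give nothing new modulo translations. Thus the maximum $V_L$ is attained.

We prove the dichotomy by induction on $L$. For $L=0$, the unique optimum is $v=\Delta/\|\Delta\|$, so case 1 holds.

For $L\ge1$, let $U$ be the maximum of $|\langle c,\sigma(g)\rangle|$ over all possible pre-activations $g$ of a neuron in layer $L$. These $g$ are exactly the outputs of depth $L-1$, plus constants. A large bias gives $U\ge V_{L-1}>0$.

By the Cauchy–Schwarz inequality, $V_L\le\sqrt{m_L}\,U$. Filling the layer with copies of one neuron attaining $U$ gives equality; this copying argument is familiar from norm-based capacity bounds [11]. Consequently, in every optimal network each neuron $\sigma(g_j)$ of layer $L$ attains $U$, and $v_j=\operatorname{sgn}\langle c,\sigma(g_j)\rangle/\sqrt{m_L}$.

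*Suppose that some $g$ attaining $U$ is negative at a training point.* After exchanging the labels if needed, $\langle c,\sigma(g)\rangle=U$. The function $b\mapsto\langle c,\sigma(g+b)\rangle$ is then maximal at zero. Its one-sided derivatives, together with $\sum_ic_i=0$, give

$$\sum_{i:\,g(x_i)<0}c_i\ge0,\qquad\sum_{i:\,g(x_i)\le0}c_i\le0.$$

Both index sets are nonempty. So the first contains a positive example and the second a negative one. The optimal network made of copies of this neuron maps both to the zero feature, and case 2 holds.

*Suppose instead that every $g$ attaining $U$ is nonnegative on the sample.* Then $\sigma(g)=g$ there, so $U=V_{L-1}$. On the sample, every optimal output of depth $L$ is a positive combination of optimal outputs of depth $L-1$, plus a constant. Hence case 1 at depth $L-1$ gives case 1 at depth $L$. If case 2 holds at depth $L-1$, with optimal output $f$, append a layer of copies of $\sigma(f+b)$ with $b$ large. The new network is optimal and still merges the same two points. This completes the induction.

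Finally, as a function of $c\in\mathbf 1^\perp$, $V_L$ is the support function of the compact set of centered output vectors. It is differentiable almost everywhere, and at such points the optimal centered output is unique. The admissible $c$ form an open subset of $\mathbf 1^\perp$. So for almost every $\alpha$, two outputs that agree at one optimum agree at all optima. ■

## Appendix E. Proof of Results in Section 6

Each loss in Proposition 9 is convex with $\ell'<0$. We have $q_i\le Rr_i\sigma(\langle w_{y_i},e_i\rangle)$, with equality for all $i$ when each $w_\pm$ is nonnegative and supported on its own class. Deleting the other coordinates of $w_\pm$ and reallocating their norm to coordinates of its own class strictly lowers the loss. Hence every minimizer has this form.

The optimality conditions on $\{w\ge0,\ \|w\|\le1\}$, together with $\ell'<0$, give $w_i>0$ and $-Rr_i\ell'(q_i)=\lambda w_i$ within each class, for some $\lambda>0$. Since $q_i=Rr_iw_i$,

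$$\frac{q_i}{|\ell'(q_i)|}=\frac{R^2}{\lambda}\,r_i^2. \tag{9}$$

As $R\to\infty$, the largest margin in each class diverges. By (9), all margins then diverge.

For $\ell_\beta$, the left side of (9) is $q_i(1+q_i)^\beta$, which gives the stated limit. For logistic loss it is $q_i(1+e^{q_i})$, so $q_i-q_j$ stays bounded within a class and $q_i/q_j\to1$. The features are $(q_i/R,0)$ in one class and $(0,q_i/R)$ in the other. Therefore $\Sigma_W\to0$. ■
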